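\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\uu}{\underline{\bm u}}
\newcommand{\uh}{\underline{\hat{\bm u}}}

\begin{document}

\title{Multiple-Access Channel with Independent Sources: A Short Derivation of the Two-Class Achievable Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the achievable error exponent of Rezazadeh, Font-Segura, Martinez and Guill\'en i F\`abregas for two independent memoryless sources and a memoryless multiple-access channel, all with finite alphabets. In their ensemble, each user has two classes of messages, and each class has its own codeword distribution. We bound errors within a class and errors between classes together, by one elementary inequality for two real numbers followed by an expectation. The proof is self-contained and needs neither H\"older's inequality nor the method of types.
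\end{abstract}

\section{Introduction}

In joint source-channel coding, Gallager's random-coding exponent \cite[Prob.~5.16]{gallager} can sometimes be improved by letting the codeword distribution depend on the message \cite{csiszar,zhong}. For a single user, Tauste Campo \emph{et al.} \cite{tauste} showed that two classes of messages, each with its own product distribution, attain Csisz\'ar's exponent. Rezazadeh \emph{et al.} \cite[Prop.~1]{mac} derived an achievable exponent for the corresponding ensemble on the two-user multiple-access channel (MAC) with independent sources. Correlated sources are treated in \cite{isit17,isit19,entropy}.

The difficulty in these results is that each class has its own Gallager parameter $\rho$, while the decoder may confuse messages from different classes. The proofs in \cite{tauste,mac} introduce a further parameter for every ordered pair of classes, tune it, and then separate the mixed terms by H\"older's inequality and the arithmetic-geometric mean inequality. The proof in \cite{isit19}, which covers independent sources as a special case, starts from a method-of-types bound \cite{isit17} and passes to Gallager functions by Lagrange duality.

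This work proves \cite[Prop.~1]{mac} in full, for the same finite memoryless model and the same ensemble, from the inequality
\begin{equation}
a\le a^s(1+b^t),\qquad 0\le a\le b,\quad s,t\in[\tfrac12,1].
\label{key}
\end{equation}
It holds because $a\le a^s$ if $a\le1$, and $a\le\sqrt{a}\sqrt{b}\le a^sb^t$ if $a>1$. We apply it to the rescaled decoding metrics of the transmitted message and of a competitor. Since $s$ and $t$ are unrelated, each message keeps the parameter of its own class, and there are no mixed terms to separate.

\section{System Model}

\subsection{Definitions and Notation}

The model and notation are those of \cite{mac}. All alphabets are finite. User $\nu=1,2$ observes a length-$n$ message $\bm u_\nu$ from a memoryless source $P_{U_\nu}$, and the two sources are independent. Source letters of probability zero are discarded. Sequences are written in bold and pairs are underlined, as in $\uu=(\bm u_1,\bm u_2)$.

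User $\nu$ sends a codeword $\bm x_\nu(\bm u_\nu)\in\mathcal X_\nu^n$ over a memoryless MAC $W(y|x_1,x_2)$. On receiving $\bm y$, the decoder outputs a pair $\uu$ that maximizes the metric
\begin{equation}
P^n_{U_1}(\bm u_1)P^n_{U_2}(\bm u_2)\,W^n\bigl(\bm y|\bm x_1(\bm u_1),\bm x_2(\bm u_2)\bigr),
\label{metric}
\end{equation}
with ties broken arbitrarily. Let $\epsilon^n$ be the probability that this pair is not the transmitted one. We call $E$ achievable if $\liminf_{n\to\infty}-\frac1n\log\epsilon^n\ge E$ for some sequence of codebook pairs.

\subsection{Message-Dependent Random Coding}

A threshold $\gamma_\nu\in[0,1]$ splits the messages of user $\nu$ into the classes
\begin{equation}
\A_\nu^1=\{\bm u_\nu:P^n_{U_\nu}(\bm u_\nu)\ge\gamma_\nu^n\},\qquad
\A_\nu^2=\{\bm u_\nu:P^n_{U_\nu}(\bm u_\nu)<\gamma_\nu^n\}.
\label{classes}
\end{equation}
Let $Q_{\nu,1}$ and $Q_{\nu,2}$ be distributions on $\mathcal X_\nu$. All codewords are drawn independently, those of the messages in $\A_\nu^i$ from $Q^n_{\nu,i}$. The ensemble average of $\epsilon^n$ is written $\bar\epsilon^n$.

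The type of an error is the set $\tau\in\{\{1\},\{2\},\{1,2\}\}$ of wrongly decoded users, and $\tau^c=\{1,2\}\setminus\tau$. A set of users in a subscript collects the quantities of those users. Thus $\bm u_\tau$, $\bm x_\tau$ and $i_\tau$ are tuples, while $P_{U_\tau}$, $Q_{\tau,i_\tau}$ and $\A_\tau^{i_\tau}$ are products over $\nu\in\tau$. When $\tau^c$ is empty, a sum over $\bm u_{\tau^c}$ or $\bm x_{\tau^c}$ has a single term, whose probability is one. Finally, $WQ_{\tau^c,i_{\tau^c}}$ is the channel from $x_\tau$ to $(x_{\tau^c},y)$ with law $Q_{\tau^c,i_{\tau^c}}(x_{\tau^c})W(y|x_1,x_2)$.

\subsection{Single User Exponent Functions}

For a source $P$, an input distribution $Q$ and a point-to-point channel $W$, Gallager's functions \cite{gallager} are
\begin{align}
E_s(\rho,P)&=(1+\rho)\log\sum_uP(u)^{\frac1{1+\rho}},\label{Es}\\
E_0(\rho,Q,W)&=-\log\sum_y\Bigl(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Bigr)^{1+\rho}.\label{E0}
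\end{align}
The source function of each class follows either $E_s$ or one of its tangents. For $\min_uP(u)<\gamma<\max_uP(u)$, let $\beta=\frac1{1+\rho_\gamma}$ be the real solution of
\begin{equation}
\frac{\sum_uP(u)^\beta\log P(u)}{\sum_uP(u)^\beta}=\log\gamma .
\label{beta}
\end{equation}
Differentiating \eqref{Es} and using \eqref{beta} gives $E_s'(\rho_\gamma,P)=\log\sum_u(P(u)/\gamma)^\beta$. The tangent at $\rho_\gamma$ is therefore
\begin{equation}
E_s(\rho_\gamma,P)+E_s'(\rho_\gamma,P)(\rho-\rho_\gamma)
=\log\gamma+(1+\rho)\log\sum_u\Bigl(\frac{P(u)}{\gamma}\Bigr)^{\beta}.
\label{tangent}
\end{equation}
We denote the right-hand side by $L_\beta(\rho)$. It also covers $\beta=0$, where $\rho_\gamma$ is infinite. The class source functions of \cite{mac} are
\begin{equation}
\bigl(E_{s,1}(\rho,P,\gamma),\,E_{s,2}(\rho,P,\gamma)\bigr)=
\begin{cases}
\bigl(E_s(\rho,P),\,L_\beta(\rho)\bigr),&\frac1{1+\rho}\ge\beta,\\
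\bigl(L_\beta(\rho),\,E_s(\rho,P)\bigr),&\frac1{1+\rho}<\beta.
\end{cases}
\label{Esi}
\end{equation}
At $\gamma=\min_uP(u)$ and $\gamma=\max_uP(u)$, \eqref{Esi} is read as its limit for $\beta\to-\infty$ and $\beta\to+\infty$, respectively. The pair is $(E_s,-\infty)$ for $\gamma<\min_uP(u)$ and $(-\infty,E_s)$ for $\gamma>\max_uP(u)$. For a set of users we put $E_{s,i_\tau}(\rho,P_{U_\tau},\gamma_\tau)=\sum_{\nu\in\tau}E_{s,i_\nu}(\rho,P_{U_\nu},\gamma_\nu)$, which is zero for the empty set.

\section{Main Result}

The following statement is \cite[Prop.~1]{mac}, with an explicit prefactor.

\begin{proposition}
\label{main}
Let $P_{U_1},P_{U_2}$ be independent memoryless sources and $W$ a memoryless MAC, all with finite alphabets. Given input distributions $Q_{\nu,1},Q_{\nu,2}$ for $\nu=1,2$, define
\begin{align}
F_{\tau,i_\tau,i_{\tau^c}}(\gamma_1,\gamma_2)=\max_{\rho\in[0,1]}\Bigl\{&E_0(\rho,Q_{\tau,i_\tau},WQ_{\tau^c,i_{\tau^c}})\nonumber\\
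&-E_{s,i_\tau}(\rho,P_{U_\tau},\gamma_\tau)-E_{s,i_{\tau^c}}(0,P_{U_{\tau^c}},\gamma_{\tau^c})\Bigr\}.
\label{F}
\end{align}
Then the exponent
\begin{equation}
E(P_{\underline U},W)=\sup_{\gamma_1,\gamma_2\in[0,1]}\ \min_{\tau\in\{\{1\},\{2\},\{1,2\}\}}\ \min_{i_1,i_2=1,2}F_{\tau,i_\tau,i_{\tau^c}}(\gamma_1,\gamma_2)
\label{E}
\end{equation}
is achievable. More precisely, for all $n\ge1$ and all thresholds,
\begin{equation}
\bar\epsilon^n\le128\exp\Bigl(-n\min_{\tau,i_1,i_2}F_{\tau,i_\tau,i_{\tau^c}}(\gamma_1,\gamma_2)\Bigr),
\label{finite}
\end{equation}
and for every $n$ some pair of codebooks has $\epsilon^n\le128\,e^{-nE(P_{\underline U},W)}$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

The input distributions are arbitrary, so the result holds in particular for the best of their four assignments to the classes. The remaining results of \cite{mac} concern the evaluation of the formula \eqref{E} and are not revisited here.

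\subsection{Relation to Earlier Derivations}

The first and last steps of the proof are known. The division into three error types is classical \cite{slepian,perspective}. The estimate of the source sums, Lemma \ref{source}, is the Chernoff bound of \cite[Lemma~1]{tauste} and \cite[Lemma~3]{mac}, which we prove again for completeness.

The simplification lies between these steps. There, \cite[App.~I]{tauste} and \cite[App.~A]{mac} apply the random-coding union bound, Markov's inequality, and the bound $\min\{1,A+B\}\le A^\rho+B^{\rho'}$. This gives one term for each transmitted class $i$ and competing class $j$, whose parameter is set to $\rho_{ij}=\rho_i(1+\rho_j)/(1+\rho_i)$. H\"older's inequality over the outputs, the weighted arithmetic-geometric mean inequality and a regrouping of the double sum then leave one term per class. In Lemma \ref{core}, this whole chain is replaced by the expectation of \eqref{key}. The price is a larger constant: for $K$ classes we get $K(K+1)$, against $(3K-1)/2$ in the single-user bound \cite[Th.~1]{tauste}.

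The class terms in Lemma \ref{core}, and the fact that they also control the errors between classes, are due to \cite{tauste}. The two cases in the proof of \eqref{key} compare the metric with a level that depends on the channel output. This device goes back to Fano \cite[Ch.~9]{fano}; see also \cite{shamai}. Our contribution is to use a single level for all classes, namely the sum of the class terms, and to observe that \eqref{key} then handles every pair of classes at once.

\appendices

\section{Proof of Proposition \ref{main}}
\label{app:main}

Fix $n$ and the thresholds. Let $Z(\uu,\bm y)$ be the metric \eqref{metric} evaluated on the random codebooks. Given the codebooks, it is the probability that $\uu$ is sent and $\bm y$ is received. An error requires another pair whose metric is at least as large. Hence $\bar\epsilon^n\le\sum_\tau\bar\epsilon^n_\tau$, where
\begin{equation}
\bar\epsilon^n_\tau=\sum_{\uu,\bm y}\Ex\Bigl[Z(\uu,\bm y)\,\ind\bigl\{Z(\uh,\bm y)\ge Z(\uu,\bm y)\text{ for some }\uh\in\mathcal D_\tau(\uu)\bigr\}\Bigr]
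\label{split}
\end{equation}
and $\mathcal D_\tau(\uu)$ is the set of pairs that differ from $\uu$ exactly at the users in $\tau$. Sums of this form are bounded by the next lemma.

\begin{lemma}
\label{core}
Let $Z_m$, $m\in\mathcal M$, be finitely many nonnegative random variables with finite means. For each $m$, let $\mathcal D_m\subseteq\mathcal M$ be such that $Z_m$ and $Z_{m'}$ are independent for every $m'\in\mathcal D_m$. Partition $\mathcal M$ into classes $\mathcal M_1,\dots,\mathcal M_K$, possibly empty, choose $\rho_1,\dots,\rho_K\in[0,1]$, and set
\begin{equation}
T_k=\Bigl(\sum_{m\in\mathcal M_k}\Ex\Bigl[Z_m^{\frac1{1+\rho_k}}\Bigr]\Bigr)^{1+\rho_k}.
\end{equation}
Then
\begin{equation}
\sum_m\Ex\bigl[Z_m\ind\{Z_{m'}\ge Z_m\text{ for some }m'\in\mathcal D_m\}\bigr]\le K(K+1)\sum_{k=1}^KT_k .
\label{corebound}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $T=\sum_kT_k$. If $T=0$, every $Z_m$ vanishes almost surely, so assume $T>0$. For $m\in\mathcal M_k$, put $V_m=(Z_m/T)^{\frac1{1+\rho_k}}$. Then
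\begin{equation}
\sum_m\Ex[V_m]=\sum_{k=1}^K(T_k/T)^{\frac1{1+\rho_k}}\le K.
\label{mass}
\end{equation}
Whenever $Z_{m'}\ge Z_m$, inequality \eqref{key} with $a=Z_m/T$ and $b=Z_{m'}/T$ gives $Z_m\le TV_m(1+V_{m'})$. Therefore
\begin{equation}
Z_m\ind\{Z_{m'}\ge Z_m\text{ for some }m'\in\mathcal D_m\}\le TV_m\Bigl(1+\sum_{m'\in\mathcal D_m}V_{m'}\Bigr).
\end{equation}
By independence and \eqref{mass}, the right-hand side has mean at most $T(1+K)\Ex[V_m]$. Summing over $m$ and using \eqref{mass} again gives \eqref{corebound}.
\end{IEEEproof}

In \eqref{split}, fix $\bm y$ and $\bm u_{\tau^c}\in\A_{\tau^c}^{i_{\tau^c}}$, and condition on the codeword $\bm x_{\tau^c}$ of $\bm u_{\tau^c}$. This leaves the law of the codebooks of the users in $\tau$ unchanged. Index the metrics $Z(\uu,\bm y)$ by $m=\bm u_\tau$. If $\uh\in\mathcal D_\tau(\uu)$, then $Z(\uu,\bm y)$ and $Z(\uh,\bm y)$ depend on disjoint sets of the remaining codewords, so they are conditionally independent.

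We may thus apply Lemma \ref{core} with the $K_\tau=2^{|\tau|}$ classes $\A_\tau^{i_\tau}$, giving each the parameter $\rho=\rho(\tau,i_1,i_2)$ that attains the maximum in \eqref{F}. Averaging over $\bm x_{\tau^c}$ and summing over $\bm y$ and $\bm u_{\tau^c}$, we find
\begin{align}
\bar\epsilon^n_\tau\le K_\tau(K_\tau+1)\sum_{i_1,i_2}\,
&\Biggl(\sum_{\bm u_{\tau^c}\in\A_{\tau^c}^{i_{\tau^c}}}P^n_{U_{\tau^c}}(\bm u_{\tau^c})\Biggr)
\Biggl(\sum_{\bm u_\tau\in\A_\tau^{i_\tau}}P^n_{U_\tau}(\bm u_\tau)^{\frac1{1+\rho}}\Biggr)^{1+\rho}\nonumber\\
&\times\sum_{\bm x_{\tau^c},\bm y}Q^n_{\tau^c,i_{\tau^c}}(\bm x_{\tau^c})
\Biggl(\sum_{\bm x_\tau}Q^n_{\tau,i_\tau}(\bm x_\tau)W^n(\bm y|\bm x_1,\bm x_2)^{\frac1{1+\rho}}\Biggr)^{1+\rho}.
\label{three}
\end{align}
The first two factors are products over users. By Lemma \ref{source} in Appendix \ref{app:source}, they are at most $\exp(nE_{s,i_{\tau^c}}(0,P_{U_{\tau^c}},\gamma_{\tau^c}))$ and $\exp(nE_{s,i_\tau}(\rho,P_{U_\tau},\gamma_\tau))$. The third is a product over the $n$ channel uses and equals $\exp(-nE_0(\rho,Q_{\tau,i_\tau},WQ_{\tau^c,i_{\tau^c}}))$. Hence
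\begin{equation}
\bar\epsilon^n\le\sum_\tau K_\tau(K_\tau+1)\sum_{i_1,i_2}e^{-nF_{\tau,i_\tau,i_{\tau^c}}(\gamma_1,\gamma_2)},
\end{equation}
and \eqref{finite} follows because $(6+6+20)\cdot4=128$.

Finally, among the finitely many codebook pairs of length $n$, take one with the least error probability. It satisfies $\epsilon^n\le\bar\epsilon^n$ for every choice of thresholds, so \eqref{finite} gives $\epsilon^n\le128\,e^{-nE(P_{\underline U},W)}$. This proves Proposition \ref{main}.

\section{}
\label{app:source}

This appendix supplies the source estimate used after \eqref{three}. We drop the user index.

\begin{lemma}
\label{source}
Let $\A^1,\A^2$ be the classes \eqref{classes} for a source $P$ and a threshold $\gamma\in[0,1]$. For $i=1,2$ and $\rho\in[0,1]$,
\begin{equation}
\Bigl(\sum_{\bm u\in\A^i}P^n(\bm u)^{\frac1{1+\rho}}\Bigr)^{1+\rho}\le e^{nE_{s,i}(\rho,P,\gamma)}.
\end{equation}
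\end{lemma}
\begin{IEEEproof}
If $E_{s,i}=-\infty$, the class is empty. If $E_{s,i}=E_s$, extend the sum to all $\bm u$. On the branch $E_{s,i}=L_\beta$ of \eqref{Esi}, put $s=\frac1{1+\rho}$. For $i=1$ we have $s<\beta$ and $P^n(\bm u)/\gamma^n\ge1$ on the class. For $i=2$ we have $s\ge\beta$ and $P^n(\bm u)/\gamma^n<1$ on the class. In both cases $(P^n(\bm u)/\gamma^n)^s\le(P^n(\bm u)/\gamma^n)^\beta$, so
\begin{equation}
\sum_{\bm u\in\A^i}P^n(\bm u)^s\le\gamma^{ns}\Bigl(\sum_u\bigl(P(u)/\gamma\bigr)^\beta\Bigr)^n=e^{nsL_\beta(\rho)}.
\end{equation}
Raising this to the power $1+\rho$ gives the claim. The argument does not use \eqref{beta} and is valid for every real $\beta$. The endpoint cases $\gamma=\min_uP(u)$ and $\gamma=\max_uP(u)$ therefore follow by letting $\beta\to-\infty$ and $\beta\to+\infty$.
\end{IEEEproof}

\end{document}
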